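# Degrees of freedom of restricted randomization with implications for statistical power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The assignment correlation of Nordin and Schultzberg measures the risk that a restricted design has a high mean squared error. We ask whether its reciprocal is the number of degrees of freedom of the design, as revealed by the power of the randomization test, and we answer this for normal outcomes. First, we show that every design loses power, relative to the $Z$-test, in proportion to the mean squared correlation of its assignments, and we find the exact leading term. Second, we show that among all designs of a given, sufficiently large size, zero assignment correlation gives strictly the highest power. Our formula for the shortfall has a uniform relative error bound, however small the assignment correlation is. Finally, we show that under block randomization, and under any rerandomization with subexponential acceptance probability, the test has to second order the power of a $t$-test whose degrees of freedom are the reciprocal of the assignment correlation.

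## 1 Introduction

Restricting a randomization has a price. In classical designs the price is counted in degrees of freedom: blocking removes variation from the estimator, but leaves fewer contrasts against which the estimate can be judged. Rerandomization (Morgan and Rubin, 2012) and algorithmic designs (Krieger et al., 2019) come with no analysis-of-variance table from which such a count can be read.

Nordin and Schultzberg (2020) measure the price differently. They define the *assignment correlation* $\varphi$ of a design and show that, behind a veil of ignorance, the variance of the mean squared error (MSE) is linear in it. With $N$ units, they find that $\varphi$ is about $1/(N-1)$ under complete randomization, $1/(N-2)$ with two blocks, and $1/(N-N/b)$ with blocks of size $b$. These denominators are the within-block degrees of freedom. Does $1/\varphi$ play that role for every design? The question also bears on their closing suggestion that an experimenter's attitude to $\varphi$ might depend on how well powered the study is. An underpowered study might seem to gain from gambling on a small MSE.

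The closest earlier work is Krieger et al. (2020), whose normal model we use. They compute the power of the randomization test when all pairs of assignments are equally correlated, and conjecture that orthogonality improves power. Koning and Hemerik (2022) show that orthogonal transformations give the power of a Monte Carlo $Z$-test, which exceeds that of a Monte Carlo $t$-test. Kim and Kim (2026) characterize when generalized permutation tests attain the optimal limiting power. Second-order expansions, also for non-normal outcomes, are classical for matched pairs and complete randomization (Albers et al., 1976; Bickel and van Zwet, 1978). We know of no such expansion for general designs, and of no result comparing orthogonal designs with all competitors at a fixed level.

We supply both. The problem reduces to the sum of an increasing function of the largest absolute coordinates of a normal vector. For the single largest coordinate, independence is extremal by the inequality of Šidák (1967). For sums of several order statistics, the known comparisons lose a multiplicative factor (Litvak and Tikhomirov, 2018; Gao et al., 2026). An example of van Handel, reported by Litvak and Tikhomirov, shows that the exact comparison fails in dimension three. We show that it holds for equal variances in high dimension, when the number of terms is proportional to the dimension. The correlation matrix may be singular, as it is for all the common designs.

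Section 2 sets out the framework and the results, Section 3 applies them to common designs, and Section 4 discusses their limits. Proofs are in the supplementary material.

## 2 Theory of power under restricted randomization

An assignment vector $\mathbf w\in\{0,1\}^N$ treats half of the units, and there are $N_A=\binom N{N/2}$ such vectors. A *design* $\mathcal W_H$ is a set of $H=2n$ of them, closed under the mirror map $\mathbf w\mapsto\mathbf 1-\mathbf w$, from which one is drawn uniformly.

Take one vector $\mathbf w_j$ from each mirror pair and put $v_j=(2\mathbf w_j-\mathbf 1)/\sqrt N$. Let $R$ be the $n\times n$ matrix with entries $\rho_{ij}=v_i^Tv_j$. In terms of the uniqueness $U_{i,j}$, the number of units treated under $\mathbf w_i$ but not $\mathbf w_j$, we have $\rho_{ij}=1-4U_{i,j}/N$. The assignment correlation and its version including the diagonal are
$$
\varphi=\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij}^2,\qquad 
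\bar\varphi=\frac1{n^2}\sum_{i,j}\rho_{ij}^2=\frac2H+\frac{H-2}H\varphi .
$$

**Condition 1.** *$\mathbf Y(0)=\mu+\sigma\xi$ and $\mathbf Y(1)=\mathbf Y(0)+\tau\mathbf 1$, where $\xi$ is a standard normal vector independent of the assignment, and $v_j^T\mu=0$ for all $j$.*

With constant $\mu$, this is the veil of ignorance with the normal outcomes that Nordin and Schultzberg use to calibrate their measure. The condition also allows any systematic component that the design balances exactly, such as block effects.

The two-sided randomization test computes the absolute difference in means of the observed outcomes for each mirror pair. It rejects when the realized pair gives one of the $L$ largest values, so its level is $\alpha=L/n$. Let $\beta(\mathcal W_H)$ be its power, averaged over the assignment and $\xi$, and put $\lambda=|\tau|\sqrt N/(2\sigma)$.

**Condition 2.** *$\alpha_0\le\alpha\le1-\alpha_0$ and $0<\lambda\le\lambda_0$, for fixed $\alpha_0>0$ and $\lambda_0<\infty$.*

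The positive constants $c,C,H_0$, and those implied by $O(\cdot)$, depend only on $\alpha_0$ and $\lambda_0$. They never depend on $N$ or on the design.

Let $\Phi$ and $\gamma$ be the standard normal distribution function and density, and let $q=\Phi^{-1}(1-\alpha/2)$. The $Z$-test, which knows $\sigma$, has power $\beta_Z=\Phi(\lambda-q)+\Phi(-\lambda-q)$. By a standard expansion (see Hodges and Lehmann, 1970), a $t$-test with $\nu$ degrees of freedom has power
$$
\beta_Z-\frac K\nu+o(1/\nu),\qquad K:=\tfrac14q^2\lambda\{\gamma(q-\lambda)-\gamma(q+\lambda)\}>0. \tag{1}
$$

### 2.1 The power of an arbitrary design

Let $g\sim N(0,R)$, let $|g|_{(1)}\ge\dots\ge|g|_{(n)}$ be its ordered absolute coordinates, and let $M_t=\#\{j:|g_j|>t\}$. We start with an identity that rests on the likelihood-ratio argument of Lehmann and Stein (1949).

**Theorem 1.** *Under condition 1, with $f(t)=e^{-\lambda^2/2}\cosh(\lambda t)$,*
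$$
\beta(\mathcal W_H)=\frac1nE\sum_{j=1}^Lf(|g|_{(j)})=\alpha f(0)+\int_0^\infty f'(t)\,E\min(M_t/n,\alpha)\,dt. \tag{2}
$$

*Proof.* See the supplementary material.

The mean of $M_t/n$ is the same for all designs, and the minimum is concave. Power is therefore lost through the variability of $M_t/n$. For standard normal $G,G'$ with correlation $\rho$, define
$$
\Gamma(\rho)=\operatorname{Cov}(1[|G|>q],1[|G'|>q]),\qquad
\chi(\rho)=\frac{\Gamma(\rho)}{2q^2\gamma(q)^2}=\sum_{m\ge1}\frac{2\,\mathrm{He}_{2m-1}(q)^2}{q^2(2m)!}\rho^{2m},
$$
where $\mathrm{He}_m$ are the Hermite polynomials. The first coefficient is one, so $\rho^2\le\chi(\rho)\le\chi(1)\rho^2$. We define the *degrees of freedom* $\nu$ of a design by
$$
\frac1\nu:=\frac1{n^2}\sum_{i,j}\chi(\rho_{ij}).
$$
At a given level, $\nu$ is computed from the uniqueness values alone, just as $\varphi$ is. Together with (1), the next result justifies the name.

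**Theorem 2.** *Under conditions 1 and 2, every design satisfies*
$$
\beta_Z-\beta(\mathcal W_H)=\frac K\nu\left\{1+O(\bar\varphi^{1/5})\right\}
\quad\text{and}\quad
cK\bar\varphi\le\beta_Z-\beta(\mathcal W_H)\le CK\bar\varphi .
$$

*Proof.* See the supplementary material.

### 2.2 The most powerful design of a given size

Let $\beta_H^\perp$ be the value of (2) at $R=I$, which is the power of any design with $\varphi=0$. Such designs exist for all even $H\le2(N-1)$ when there is a Hadamard matrix of order $N$.

Theorem 2 cannot tell whether they are best. Its error is of order $n^{-6/5}$ at $R=I$, whereas one correlated pair changes the power by only about $\rho^2/n^2$. Our main result has an error proportional to the change itself.

**Theorem 3.** *Under conditions 1 and 2, every design satisfies*
$$
\beta_H^\perp-\beta(\mathcal W_H)=\frac K{n^2}\sum_{i\ne j}\chi(\rho_{ij})\left\{1+O(\bar\varphi^{1/500})\right\}. \tag{3}
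$$
*Moreover, every design with $H\ge H_0$ satisfies*
$$
cK\varphi\le\beta_H^\perp-\beta(\mathcal W_H)\le CK\varphi. \tag{4}
$$
*In particular, for $H\ge H_0$ we have $\beta(\mathcal W_H)\le\beta_H^\perp$, with equality if and only if the assignment correlation is zero.*

*Proof.* See the supplementary material.

The constants are uniform as $\lambda\to0$. Assignment correlation therefore costs power however underpowered the study is.

**Remark 1.** Theorems 1–3 also hold for the one-sided test at level $L/H=\alpha/2$ when $\tau>0$. The proofs are the same, with $f(t)=\frac12e^{\lambda t-\lambda^2/2}$, $\beta_Z=\Phi(\lambda-q)$ and $K=\frac14q^2\lambda\gamma(q-\lambda)$.

**Remark 2.** In two cases (2) gives a comparison for all $H$ and $\lambda$. If $L=1$, Šidák's inequality gives $\beta\le\beta_H^\perp$.

If all off-diagonal correlations equal $\rho\ge0$, then $M_t$ is mixed binomial with success probability $P(|B_1|>t\mid B_\rho)$, where $B$ is a Brownian motion. This probability is a martingale in $\rho$, and $x\mapsto E\min(\mathrm{Bin}(n,x),L)$ is concave. By Jensen's inequality, power is nonincreasing in $\rho$. With remark 1, this proves conjecture (2) of Krieger et al. (2020).

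### 2.3 Properties of the degrees of freedom

Every design has $1/\chi(1)\le\nu\bar\varphi\le1$. At the five percent level,
$$
\chi(\rho)=\rho^2+0.059\rho^4+0.208\rho^6+\cdots,\qquad\chi(1)\approx1.81,
$$
and $\chi(\rho)\le1.07\rho^2$ for $|\rho|\le1/2$. Thus $\nu$ differs appreciably from $1/\bar\varphi$ only when strongly correlated pairs, the diagonal included, account for much of $\bar\varphi$. The usual designs are not of this kind.

**Theorem 4.** *Assume conditions 1 and 2 along a sequence of designs with $N\to\infty$. Suppose that either (i) $\log(N_A/H)=o(N)$, or (ii) each design is a block design with blocks of a common even size. Then $\varphi\to0$, $\nu\varphi\to1$ and*
$$
\beta(\mathcal W_H)=\beta_Z-K\varphi\{1+o(1)\}.
$$

*Proof.* See the supplementary material.

Under condition 1, the MSE given the outcomes is distributed as $(4\sigma^2/N)n^{-1}\sum_jg_j^2$. Its squared coefficient of variation is $2\bar\varphi$. Hence $1/\bar\varphi$ is the number of degrees of freedom that Satterthwaite's (1946) rule assigns to the MSE, and theorem 4 says that the same number governs power.

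## 3 Implications for common designs

Since $K=\frac12q^2N\,\partial\beta_Z/\partial N$, a loss of $K/\nu$ corresponds to discarding a fraction $q^2/(2\nu)$ of the sample, whatever the effect size.

### 3.1 Block randomization

With blocks of size $b$, we have $\bar\varphi=1/(N-N/b)$ exactly. Theorem 4 therefore recovers the classical count. Relative to the $Z$-test at the five percent level, complete randomization costs about two units and matched pairs cost about four.

### 3.2 Rerandomization

A rerandomization design with acceptance probability $p_A$ has $H=p_AN_A$. Theorem 4 applies whenever $\log(1/p_A)=o(N)$. It needs no assumption on the mirror-symmetric balance criterion, the number of covariates, or the presence of outliers.

This gives a scale for the threshold on $\varphi$ in the stopping rule of Nordin and Schultzberg. Suppose the experimenter accepts a power loss of $x$ relative to complete randomization, should the covariates be uninformative. To leading order, $p_A$ can then be lowered until $\varphi=1/(N-1)+x/K$.

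At the five percent level and $\beta_Z=0.8$, we have $K\approx0.75$. For $N=50$ they report $\varphi=0.0204$ under complete randomization, and on average $0.0227$ for $p_A=0.001$ with normal covariates. The corresponding leading terms are 1.5 and 1.7 percentage points of power.

### 3.3 Algorithmic designs

An algorithm may return few or very similar assignments, and then $\nu$ should be computed directly. Since $R$ has trace $n$ and rank at most $N-1$, we have $\bar\varphi\ge1/(N-1)$. Every design therefore satisfies
$$
\frac1\nu\ge\frac1{N-1}+\frac{\chi(1)-1}n. \tag{5}
$$

This bound is asymptotically attained when a Hadamard matrix of order $N$ exists, $n$ is a multiple of $N-1$, and $\log n=o(N)$. Take $n/(N-1)$ copies of the balanced rows of the normalized matrix, permuting the columns of each copy independently. Each copy is an orthonormal basis of $\mathbf 1^\perp$, so $\bar\varphi=1/(N-1)$. Inequality (A10) below and a union bound give $\max_{i\ne j}|\rho_{ij}|\to0$ in probability. By theorem 2, $K$ times the right side of (5) is then the asymptotically smallest power loss for $H$ assignments on $N$ units.

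## 4 Discussion

The reciprocal of the assignment correlation is asymptotically the number of degrees of freedom for block designs and rerandomization. For all other designs, $1/\bar\varphi$ is within a factor $\chi(1)$ of that number. An experimenter who cares about expected power thus has a reason to avoid assignment correlation that does not depend on risk aversion.

There are three limitations. First, unlike the variance formula of Nordin and Schultzberg, our results assume normal outcomes and a constant effect. They measure the cost of a restriction, which must still be weighed against its benefit when covariates are informative.

Second, we have not optimized the error exponents, and the $H_0$ produced by the proof is far larger than any practical design. The numbers in Section 3 are leading terms, not finite-sample guarantees.

Third, we do not know whether $\beta\le\beta_H^\perp$ holds for every $H$. Van Handel's example rules this out for general correlation matrices, but the matrices that arise from designs form a smaller class.

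---

## SUPPLEMENTARY MATERIAL

### Proof of theorem 1

If the realized assignment corresponds to $\pm v_j$, the observed outcomes satisfy
$$
y:=(\mathbf Y-\mu-\tau\mathbf 1/2)/\sigma=\xi\pm\operatorname{sign}(\tau)\lambda v_j .
$$
The test ranks the numbers $|v_i^Ty|$, which are almost surely distinct. Given the mirror pair $j$, the density of $y$ relative to $N(0,I)$ is $f(|v_j^Ty|)$. With $g_i=v_i^T\xi$, the power is therefore
$$
\frac1n\sum_jE\big[f(|g_j|)\,1[|g_j|\ge|g|_{(L)}]\big].
$$
This is the first expression in (2). The second follows because exactly $\min(M_t,L)$ of the $L$ largest absolute coordinates exceed $t$. ∎

### Proof of theorem 2

In this proof and the next, $R$ is any correlation matrix. Write $\rho_{ij}=v_i^Tv_j$ for unit vectors $v_j$, and $g_j=v_j^T\xi$. We write $\|\cdot\|_m$ for the $L^m$ norm and $|\cdot|_F$ for the Frobenius norm. We use two published inequalities.

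*Meyer's inequality* (Nualart, 2006, Proposition 1.5.8). For a smooth bounded vector field $u=u(\xi)$ with bounded Jacobian, put $\delta(u)=\xi^Tu-\operatorname{div}u$. For $m\ge2$, with $C_m$ independent of the dimension,
$$
\|\delta(u)\|_m\le C_m\big(|Eu|+\big\||\nabla u|_F\big\|_m\big). \tag{A1}
$$

*The Gaussian Hölder inequality* (Chen et al., 2015, Theorem 1). If $R\preceq\Lambda I$ and $F\ge0$, then $E\prod_jF(g_j)\le\{EF(G)^\Lambda\}^{n/\Lambda}$.

For bounded continuous $h$ with $Eh(G)=0$, let $\tilde h(x)=\gamma(x)^{-1}\int_x^\infty h\gamma$. This bounded function solves Stein's equation $x\tilde h-\tilde h'=h$. It is odd if $h$ is even, and even if $h$ is odd. Mills' inequality gives $|x\tilde h|\le\sup|h|$, and hence $|\tilde h'|\le2\sup|h|$.

**Lemma 1.** *Let $h$ be bounded and even, and let $D_h=n^{-1}\sum_jh(g_j)-Eh(G)$.*

1. *$ED_h^2\le\bar\varphi\,Eh(G)^2$.*
2. *If $|h|\le1$, then $\|D_h\|_m\le C_m\bar\varphi^{1/2}$ for every $m\ge2$.*
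3. *If $0\le h\le1$, $Eh(G)=x$ and $R\preceq\Lambda I$, then $P(\sum_jh(g_j)\le nx/4)\le e^{-nx/(4\Lambda)}$.*

*Proof.* The Hermite expansion of $h$ has only even terms, so $\operatorname{Cov}(h(g_i),h(g_j))\le\rho_{ij}^2\operatorname{Var}h(G)$. This gives part 1.

For part 2 we use a device from Nourdin and Nualart (2020). By approximation in $L^m$ and centering, we may assume that $h$ is smooth, $Eh(G)=0$ and $|h|\le2$. Then $D_h=\delta(u)$ for $u=n^{-1}\sum_j\tilde h(g_j)v_j$. Here $Eu=0$ and
$$
|\nabla u|_F^2=n^{-2}\sum_{i,j}\rho_{ij}^2\tilde h'(g_i)\tilde h'(g_j)\le16\bar\varphi,
$$
so (A1) applies.

For part 3, take $F=e^{-h/\Lambda}$ in the Hölder inequality, use $Ee^{-h(G)}\le e^{-x/2}$, and apply Markov's inequality. ∎

Put $p(t)=2\Phi(-t)$ and $k(t)=f'(t)/f'(q)$. Under condition 2, $0\le k(t)\le Ce^{Ct}$. On any fixed compact subset of $(0,\infty)$, the function $k$ is uniformly Lipschitz and bounded away from zero.

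Since $\beta_Z=\alpha f(0)+\int f'\min(p,\alpha)$, theorem 1 gives $\beta_Z-\beta=f'(q)\Delta(R)$, where
$$
\Delta(R)=\int_0^\infty k(t)\Delta_{p(t)}\,dt,\qquad\Delta_{p(t)}=\min(p(t),\alpha)-E\min(M_t/n,\alpha).
$$
We have $0\le\Delta_p\le p$, so $0\le\Delta(R)\le C$.

Let $D(p)=M_t/n-p$ for $p=p(t)$, and let $D=D(\alpha)$. Then
$$
V:=ED^2=n^{-2}\sum_{i,j}\Gamma(\rho_{ij}),\qquad c\bar\varphi\le V\le\bar\varphi .
$$
Because $K=q^2\gamma(q)f'(q)/2$, the first claim of the theorem is equivalent to
$$
\Delta(R)=\frac V{4\gamma(q)}+O(\bar\varphi^{6/5}). \tag{A2}
$$

For $x>0$ we have $\Delta_{\alpha\mp x}=E(\pm D(\alpha\mp x)-x)_+$. If $|p-\alpha|>w$, the Cauchy–Schwarz inequality and lemma 1 therefore give, for every $m$,
$$
\Delta_p\le\|D(p)\|_2\,P(|D(p)|>w)^{1/2}\le C_m\sqrt p\,(\bar\varphi^{1/2}/w)^m. \tag{A3}
$$
This bound can be integrated, since $\int k\sqrt p\,dt\le C$.

Near $\alpha$, let $e=D(\alpha\mp x)-D$. By lemma 1, $Ee^2\le x\bar\varphi$. Replacing $D(\alpha\mp x)$ by $D$ changes the positive part by at most
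$$
|e|\,1[|D|+|e|>x]\le|e|(|D|+|e|)/x,
$$
which has mean at most $2\bar\varphi/\sqrt x$. Hence, for $w\le\alpha_0/2$,
$$
\int_{\alpha-w}^{\alpha+w}\Delta_p\,dp=\frac V2-\frac12E(|D|-w)_+^2+O(\bar\varphi\sqrt w).
$$

Take $w=\bar\varphi^{2/5}$. If this exceeds $\alpha_0/2$, then (A2) is trivial. Otherwise, with $m$ large, lemma 1 shows that the middle term is $O(\bar\varphi^2)$, and (A3) shows the same for the contribution of $|p-\alpha|>w$. On the remaining range, $k(t)|dt/dp|=1/(2\gamma(q))+O(w)$. This proves (A2).

The upper bound in the theorem follows, and so does the lower bound when $\bar\varphi$ is small. For the remaining case, $|D|\le1$ and $ED=0$ give $ED_+\ge V/2$. Thus $\Delta_{\alpha-x}\ge V/2-x-\sqrt x\ge V/4$ for $x\le\min(V^2/64,\alpha_0/2)$. It follows that $\Delta(R)\ge cV^3$, which suffices when $\bar\varphi$ is bounded below. ∎

### Proof of theorem 3

Let $A=R-I$, $S=|A|_F^2$ and $\Lambda=1+\sqrt S$, so that $\bar\varphi=(n+S)/n^2$. Every entrywise power $R^{\circ m}$, $m\ge1$, satisfies $R^{\circ m}\preceq\Lambda I$, because $|R^{\circ m}-I|_F\le\sqrt S$. Define
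$$
\mathcal E(R)=n^2\{\Delta(R)-\Delta(I)\}-\frac1{4\gamma(q)}\sum_{i\ne j}\Gamma(\rho_{ij}).
$$
Equation (3) is equivalent to
$$
|\mathcal E(R)|\le CS\bar\varphi^{1/500}. \tag{A4}
$$
We treat large $S$ by theorem 2, moderate $S$ by interpolating between $I$ and $R$, and small $S$ by analytic continuation.

The interpolation needs a bound on bilinear forms. Let $0<\epsilon<1$, $s=1-\epsilon^2$ and $t>0$. Call a smooth odd function $a:\mathbb R\to\mathbb C$ *admissible* if
$$
|a(x)|+\epsilon|a'(x)|\le\frac C\epsilon\exp\left\{-\frac{(\sqrt s|x|-t)^2}{4\epsilon^2}\right\}.
$$

**Lemma 2.** *For admissible $a_1,a_2$, the symmetric form $T(a_1,a_2)=\sum_{i\ne j}\rho_{ij}a_1(g_i)a_2(g_j)$ satisfies $\|T(a_1,a_2)\|_2\le C\Lambda^2\epsilon^{-3/2}$.*

*Proof.* We may assume that the functions are real. The envelope is at most $C/\epsilon$. It has bounded Lebesgue integral if $s\ge1/2$, and it is bounded if $s<1/2$. Consequently
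$$
|\tilde a_1|\le C,\qquad|\tilde a_1'|\le C/\epsilon,\qquad Ea_2(G)^2\le C/\epsilon,\qquad Ea_2'(G)^2\le C/\epsilon^3 .
$$
Let $y_i=\sum_jA_{ij}a_2(g_j)$ and $u=\sum_i\tilde a_1(g_i)y_iv_i$. Stein's equation gives
$$
T(a_1,a_2)=\delta(u)+\sum_{i,j}A_{ij}^2\tilde a_1(g_i)a_2'(g_j).
$$
The last sum has $L^2$ norm at most $CS\epsilon^{-3/2}$.

By the Hermite expansion, the centered vector $(a_2(g_j))_j$ has covariance $\sum_{m\ge1}c_mR^{\circ m}$, where $c_m\ge0$ and $\sum_m c_m\le C/\epsilon$. Hence $\sum_iEy_i^2\le C\Lambda S/\epsilon$ and $E|u|^2\le C\Lambda^2S/\epsilon$. Further,
$$
\nabla u=\sum_i\tilde a_1'(g_i)y_i\,v_iv_i^T+\sum_{i,j}A_{ij}\tilde a_1(g_i)a_2'(g_j)\,v_iv_j^T .
$$
Since $R^{\circ2}\preceq\Lambda I$, the first sum has squared Frobenius norm at most $C\Lambda\epsilon^{-2}\sum_i y_i^2$. Since $R\preceq\Lambda I$, the second has squared norm at most $C\Lambda^2\sum_{i,j} A_{ij}^2a_2'(g_j)^2$. Both have mean at most $C\Lambda^2S\epsilon^{-3}$. Now apply (A1) with $m=2$. ∎

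**Lemma 3.** *If $S\le n^{0.9}$, then $|\mathcal E(R)|\le C\Lambda^2n^{-0.005}$.*

*Proof.* Since $|\mathcal E(R)|\le Cn^2$, we may assume that $n$ is large. We have $\bar\varphi\le2/n$ and $\Lambda\le2n^{0.45}$. Put
$$
w=n^{-0.495},\qquad J=[q-w,q+w],\qquad\epsilon_1=\Lambda n^{-0.98},
$$
and call a quantity *negligible* if it is $O(n^{-10})$. By (A3), the values $t\notin J$ contribute negligibly to $n^2\Delta(R)$ and $n^2\Delta(I)$.

*Step 1: interpolation.* Let $X=\sqrt s\,g+\epsilon\zeta$, where $\zeta\sim N(0,I)$ is independent of $g$. Its covariance is $I+sA$. In this proof $M_t$ counts the coordinates with $|X_j|>t$, and superscripts indicate omitted coordinates. Given $g$, these events are independent with probabilities $r(g_j)$, where
$$
r(x)=\Phi\Big(\frac{\sqrt sx-t}\epsilon\Big)+\Phi\Big(\frac{-\sqrt sx-t}\epsilon\Big).
$$
Put $a=r'/\sqrt s$ and $d=-\partial_tr$. Then $|a|\le d\le1/\epsilon$, $d$ is even, and $Ed(G)=2\gamma(t)$. Both $a$ and $\epsilon\,\partial_ta$ are admissible.

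The derivative of a normal density with respect to a correlation is its mixed second derivative in the two coordinates (Plackett, 1954). The second difference of $m\mapsto\min(m,L)$ is $-1[m=L-1]$. For $s<1$ we therefore obtain
$$
\frac d{ds}E\min(M_t,L)=-\frac12EQ_t,\qquad Q_t=\sum_{i\ne j}\rho_{ij}a(g_i)a(g_j)P(M_t^{-ij}=L-1\mid g).
$$
Let $T_t=T(a,a)$. The same identity for two coordinates gives $\sum_{i\ne j}\Gamma(\rho_{ij})=\int_0^1ET_q\,ds$. The expectations being differentiated are continuous at $s=1$, since $|g_j|\ne t$ almost surely. Up to a negligible term,
$$
\mathcal E(R)=\int_0^1E\left[n\int_Jk(t)Q_t\,dt-\frac{T_q}{2\gamma(q)}\right]\epsilon\,d\epsilon. \tag{A5}
$$
The next bound also justifies the change in the order of integration.

*Step 2: the range $\epsilon\le\epsilon_1$.* The quantity $Ed(g_i)d(g_j)$ is the sum of the densities of $(X_i,X_j)$ at the four points $(\pm t,\pm t)$. It is at most $C$ if $|\rho_{ij}|\le1/2$. It is at most $C/\epsilon$ for the other pairs, of which there are at most $4S$. Since $\sum_{i\ne j}|\rho_{ij}|\le n\Lambda$,
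$$
E|Q_t|+E|T_t|\le C(n\Lambda+\Lambda^2/\epsilon).
$$
This range therefore contributes to (A5) at most
$$
Cnw(n\Lambda\epsilon_1^2+\Lambda^2\epsilon_1)\le C\Lambda^3n^{-0.455}\le C\Lambda^2n^{-0.005}.
$$

*Step 3: a good event.* From now on, $\epsilon>\epsilon_1$ and $t\in J$. We have $E[r(G)(1-r(G))]\ge c\epsilon$. Indeed, $r(1-r)\ge c$ on $\{t\le\sqrt s|x|\le t+\epsilon\}$ if $s\ge1/2$, and on $\{|x|\le1\}$ otherwise. Apply part 3 of lemma 1 to $r(1-r)$ and to $\epsilon d$. The event
$$
\Omega_t=\Big\{\sum_jr(g_j)(1-r(g_j))\ge cn\epsilon,\quad Z_t:=\sum_jd(g_j)\ge cn\Big\}
$$
then fails with probability at most $2\exp(-cn^{0.02})$. As $|Q_t|,|T_t|,Z_t\le n^4$, its complement contributes negligibly throughout.

On $\Omega_t$, for $|\theta|\le\pi$, any product over all but at most two indices satisfies
$$
\Big|\prod_j\{1+r(g_j)(e^{\mathrm i\theta}-1)\}\Big|\le Ce^{-cn\epsilon\theta^2}, \tag{A6}
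$$
because each factor has squared modulus $1-2r(1-r)(1-\cos\theta)$. Put $\omega_t=1[\Omega_t]P(M_t=L-1\mid g)$. Fourier inversion gives, on $\Omega_t$,
$$
\omega_t\le C(n\epsilon)^{-1/2},\qquad|P(M_t^{-j}=L-1\mid g)-\omega_t|\le C/(n\epsilon). \tag{A7}
$$

Differentiation gives
$$
-\partial_tP(M_t\ge m\mid g)=\sum_jd(g_j)P(M_t^{-j}=m-1\mid g). \tag{A8}
$$
For each $j$ we have $\omega_t\le P(M_t^{-j}\in\{L-2,L-1\}\mid g)$. Integrating (A8) for $m=L-1$ and $m=L$ shows that $\int_JZ_t\omega_t\,dt\le2$. Hence
$$
\int_J\omega_t\,dt\le C/n,\qquad\int_J\omega_t^2\,dt\le Cn^{-3/2}\epsilon^{-1/2}. \tag{A9}
$$

*Step 4: replacing $Q_t$ by $\omega_tT_t$.* On $\Omega_t$, write the probabilities in $Q_t$ and $\omega_t$ by Fourier inversion. The frequencies $|\theta|>1/2$ contribute negligibly by (A6). For $|\theta|\le1/2$, let $a_\theta=a/\{1+r(e^{\mathrm i\theta}-1)\}$. The denominator has modulus at least $1/2$, so $a_\theta$ and $(a_\theta-a)/\theta$ are admissible, uniformly in $\theta$.

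Let $\psi(\theta)$ be the full product in (A6). Up to a negligible term,
$$
Q_t-\omega_tT_t=\frac1{2\pi}\int_{-1/2}^{1/2}e^{-\mathrm i(L-1)\theta}\psi(\theta)\,T(a_\theta-a,a_\theta+a)\,d\theta .
$$
Lemma 2 and (A6) give $E|Q_t-\omega_tT_t|\le C\Lambda^2\epsilon^{-3/2}/(n\epsilon)$. The replacement changes (A5) by at most
$$
C\Lambda^2w\epsilon_1^{-1/2}\le C\Lambda^2n^{-0.005}.
$$

*Step 5: replacing $T_t$ by $T_q$.* Since $\partial_tT_t=2T(\partial_ta,a)$, lemma 2 gives $\|T_t-T_q\|_2\le C\Lambda^2\epsilon^{-3/2}\min(1,w/\epsilon)$. By (A9) and the Cauchy–Schwarz inequality,
$$
nE\int_Jk\,\omega_t|T_t-T_q|\,dt\le C\Lambda^2n^{1/4}w^{1/2}\epsilon^{-7/4}\min(1,w/\epsilon).
$$
The replacement changes (A5) by at most $C\Lambda^2n^{1/4}w^{3/4}\le C\Lambda^2n^{-0.1}$.

*Step 6: integrating the weight.* The bracket in (A5) has now become $T_q(W-1)/(2\gamma(q))$, where
$$
W=2n\gamma(q)\int_Jk\,\omega_t\,dt .
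$$
Integrate (A8) over $J$ with $m=L$. The left side equals one up to an error of negligible mean absolute value, by part 2 of lemma 1 applied to $I+sA$. On the right side we make three replacements, each with mean absolute error at most $Cw/\epsilon$.

- Replace the sum by $Z_t\omega_t$, using (A7) and $EZ_t\le Cn$.
- Replace $Z_t$ by $2n\gamma(t)$, using (A7) and the bound $\operatorname{Var}Z_t\le Cn/\epsilon$ from part 1 of lemma 1.
- Replace $\gamma(t)$ by $\gamma(q)k(t)$, using (A9) and the fact that they differ by $O(w)$.

Thus $E|W-1|\le Cw/\epsilon$. Since $0\le W\le C$ by (A9), we get $\|W-1\|_2\le C(w/\epsilon)^{1/2}$. By lemma 2, what remains of (A5) is at most
$$
C\Lambda^2w^{1/2}\int_{\epsilon_1}^1\frac{d\epsilon}\epsilon\le C\Lambda^2n^{-0.2}.
$$
This proves the lemma. ∎

We now prove (A4). Let $z_0\in(0,1/2)$ be an absolute constant, chosen below.

*Large $S$.* Suppose $S\ge n^{0.9}$. Applying (A2) to $R$ and $I$ gives $|\mathcal E(R)|\le C(n+S)\bar\varphi^{1/5}$. This suffices if $S\ge n$. Otherwise $n+S\le2Sn^{0.1}$ and $n\le2/\bar\varphi$, so the bound is at most $CS\bar\varphi^{1/10}$.

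*Moderate $S$.* If $z_0^2\le S\le n^{0.9}$, then $\Lambda^2\le CS$. Lemma 3 gives (A4), since $1/n\le\bar\varphi$.

*Small $S$.* The case $S=0$ is trivial. If $0<S<z_0^2$, put $A_0=A/\sqrt S$ and $F(z)=\mathcal E(I+zA_0)$. For real $|z|\le1/2$, the matrix $I+zA_0$ is a correlation matrix, and lemma 3 gives $|F(z)|\le Cn^{-0.005}$.

Let $\ell_z$ be the density of $N(0,I+zA_0)$ relative to $N(0,I)$, and let $\mu_i$ be the eigenvalues of $A_0$, so that $\sum_i\mu_i^2=1$. Diagonalizing $A_0$ shows that $\ell_z$ extends analytically to complex $|z|<1$, with
$$
E_I|\ell_z|^2=\prod_i(1-|z|^2\mu_i^2)^{-1/2}\le(1-|z|^2)^{-1/2}.
$$
Now $\Delta(I+zA_0)$ is a constant minus $E_I[\Psi\ell_z]$, where
$$
0\le\Psi=\int_0^\infty k(t)\min(M_t/n,\alpha)\,dt\le\frac1n\sum_j\int_0^{|g_j|}k(t)\,dt .
$$
In particular $\|\Psi\|_2\le C$. The series for $\Gamma$ satisfies $|\Gamma(z)|\le|z|^2$ on the unit disc. Hence $F$ is analytic for $|z|<1$, and $|F(z)|\le Cn^2$ for $|z|\le1/2$.

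Clearly $F(0)=0$. Also $F'(0)=0$, because $\partial_z\ell_z|_{z=0}=\frac12\sum_{i\ne j}(A_0)_{ij}g_ig_j$ and $\Psi$ is even in each coordinate.

Apply the two-constants theorem (Ransford, 1995, Section 4.3) to the upper and lower halves of the disc $|z|<1/2$. If $h(z)$ is the harmonic measure of the diameter, it gives
$$
|F(z)|\le C\,n^{-0.005h(z)}\,n^{2(1-h(z))}.
$$
Choose $z_0$ so that $h(z)\ge0.999$ for $|z|\le z_0$. On that disc, $|F|\le Cn^{-1/500}$. The maximum principle applied to $F(z)/z^2$ gives $|F(\sqrt S)|\le CSn^{-1/500}$. This completes the proof of (A4), and hence of (3).

Equation (3) gives the upper bound in (4). It also gives the lower bound when $\bar\varphi$ is below a sufficiently small constant. Above that constant, theorem 2 gives $\beta_Z-\beta\ge cK$ and $\beta_Z-\beta_H^\perp\le CK/n$. The lower bound then follows for $H\ge H_0$, since $\varphi\le1$. ∎

### Proof of theorem 4

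Let $\rho$ be the correlation between two independent draws from the design. Then $\bar\varphi=E\rho^2$, and the series for $\chi$ gives
$$
0\le1/\nu-\bar\varphi\le\{\chi(1)-1\}E\rho^4 .
$$
The uniqueness between a fixed assignment and a completely randomized one is hypergeometric with $N/2$ draws. By Hoeffding (1963), their correlation satisfies
$$
P(|\rho|>x)\le2e^{-Nx^2/4}. \tag{A10}
$$

In case (i), the same bound holds for the design after multiplication by $N_A/H=e^{o(N)}$. In case (ii), it holds unchanged, because the uniqueness is a sum of independent hypergeometric variables with $N/2$ draws in total and mean $N/4$. In both cases, for every fixed $x>0$,
$$
\bar\varphi\le x^2+o(1),\qquad E\rho^4\le x^2\bar\varphi+o(1/N).
$$
As $\bar\varphi\ge1/(N-1)$, it follows that $\bar\varphi\to0$ and $\nu\bar\varphi\to1$. Finally, $0\le\bar\varphi-\varphi\le2/H=o(1/N)$, and theorem 2 completes the proof. ∎
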